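# Scores as Their Own Provenance: Minimax Limits of Shadow Evaluation under Paired Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A shadow evaluation should score an alternative action on the production request, but it may be run on an independent one. Under a second-moment Bernstein condition with exponent $\gamma\in[1,2]$, a fixed rate of unrecorded mispairing is known to force square-root regret. We determine how far this improves when the scores themselves help reveal mispairing. For bounded i.i.d. losses, every known resampling channel, and every known paired moment class of order $p\ge2$ and exponent $\gamma\in[0,2]$, we prove a regret lower bound. We match it up to a polylogarithmic factor multiplying the number of actions. For a fixed number of actions, zero noise floor, full budget and no provenance, regret is bounded exactly when $\gamma\le1-1/p$, and is $\Theta(T^{1/p})$ at $\gamma=1$. With $B$ shadows in $T$ rounds, production scores and shadows can be complements, with effective sample size $T^{1/3}B^{2/3}$. A second lower bound shows that, without provenance and at polynomially sublinear budgets, these gains require prior knowledge of the class.

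## 1 Introduction

Scoring two actions on one request removes the variation they share. A system that pays for such shadow comparisons loses part of this benefit if some of them silently use two different requests.

Anonymous (2026) quantifies the loss. If $Z$ is the probability of resampling given the recorded provenance, one shadow supplies precision

$$\mathsf H(s)=\mathbb E\frac1{s+Z}$$

at paired noise level $s$. Production scores and shadows then add up to an effective sample size $T+B\mathsf H(s)$. Without provenance, $Z$ is a positive constant, and even a shadow on every round leaves regret of order $\sqrt T$.

The hard instances behind this conclusion have two-valued scores, so a mispaired comparison looks like a true disagreement. Real-valued scores can behave differently. If good actions score similarly on each request, a large observed difference suggests mispairing. A small difference suggests correct pairing, unless it occurs where scores are so crowded that unrelated requests often nearly agree. We ask:

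*How much provenance can the scores supply, and what limits it?*

Our answer rests on a tradeoff in the spread of the score distribution. Concentrated scores hide mispairing but are easy to average in production. Dispersed scores are hard to average but expose mispairing. The worst case lies in between, at a spread that depends on both $T$ and $B$.

### 1.1 Overview of Our Results

**A lower bound for every channel, and its attainment.** Theorem 1 characterizes minimax regret for all $p\ge2$ and $\gamma\in[0,2]$, up to a polylogarithmic factor in the number of actions. The channel and class are known to the learner. The classes of Anonymous (2026) are the case $p=2$, $\gamma\ge1$. The improved rates concern smaller classes.

**New rates.** Fix the number of actions and take zero noise floor.

- At full budget without provenance, regret is bounded if and only if $\gamma\le1-1/p$ (Theorem 3).
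- A near-clean tail $\mathbb P(Z\le z)\asymp z^\alpha$ with $\alpha\le1-2/p$ gives the same regret exponent as perfect pairing (Corollary 1).
- The two resources need not add. At $p=4$, $\gamma=1$, $B=T^{2/3}$ and no provenance, production-only policies incur $\Omega(\sqrt T)$ regret. So do policies that stop learning after $B$ rounds. The minimax regret is $T^{5/12+o(1)}$.

**A limit on adaptation.** Without provenance and with $B=T^\beta$, $\beta<1$, a two-action policy that keeps the $T^{1/2+o(1)}$ guarantee on the earlier classes obtains none of these polynomial gains (Theorem 2).

**Related work.** Appendix A compares results and credits the techniques we borrow.

## 2 Settings and Preliminaries

We use the observation model of Anonymous (2026). There are $N\ge2$ actions and $T\ge1$ rounds. Loss vectors $Y\in[0,1]^N$ are i.i.d. with law $P$, means $\mu_a$ and gaps $\Delta_a=\mu_a-\min_b\mu_b$. Write $P_a$ and $P_{ab}$ for marginals.

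Each round, the learner serves an action and may name a different one as a shadow. Serving $a$ alone returns a draw from $P_a$. Choosing a pair $\{a,b\}$ returns a fresh tag, which determines $Z\in[0,1]$, and two scores with conditional law

$$U P_{ab}+Z\,(P_a\otimes P_b),\qquad U=1-Z. \tag{1}$$

The *channel* consists of the tag law and the map from tags to $Z$. It is known, and does not depend on $P$, the pair or the past. We call it *tagless* if $Z$ is a constant in $(0,1)$.

Regret is the expected sum of the served gaps. A policy may use at most $B\in[0,T]$ shadows in expectation under every law in the class considered.

**Definition 1.** For $p\in[2,\infty)$, $\gamma\in[0,2]$, $v\ge1$ and noise floor $\nu\in[0,1]$, put

$$\sigma(\varepsilon)=\min\{1,\ v\varepsilon^{2-\gamma}+\nu\}^{1/2},$$

with $0^0=1$. Then $P\in\mathcal V_{\gamma,p}(v,\nu)$ if some optimal $a_*$ satisfies $\|Y_a-Y_{a_*}\|_p\le\sigma(\Delta_a)$ for all $a$. Let $\mathfrak R$ be the minimax regret over this class.

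The function $\sigma$ is nondecreasing, and

$$\varepsilon\le\sigma(\varepsilon)\le1\quad(\varepsilon\le1),\qquad \sigma(\lambda\varepsilon)\le\lambda\sigma(\varepsilon)\quad(\lambda\ge1). \tag{2}$$

For example, let actions be parameter settings $x_a$, and suppose that the score is Lipschitz in the parameter in $L^p$. Quadratic growth of the gap in $\|x_a-x_{a_*}\|$ gives $\gamma=1$, and linear growth gives $\gamma=0$. *Additive* laws, for which $Y_a=Y_{a_*}+\Delta_a$, belong to every class.

## 3 Learning with Scores as Provenance

### 3.1 Jump Model and Information

For $x>0$, define the usable fraction of shadows

$$r(x)=\mathbb E\frac{U^2x}{Ux+Z}\le1.$$

The function $r$ is nondecreasing and $r(x)/x$ is nonincreasing. For $x\le1$ we have $(x+Z)/2\le Ux+Z\le\min\{1,x+Z\}$ and $1-U^2\le2Z$. Hence

$$x\,\mathbb EU^2\le r(x)\le2x\mathsf H(x),\qquad x\mathsf H(x)\le r(x)+2x. \tag{3}$$

A gap $\varepsilon$ can arise from paired differences of size $\varepsilon/\theta$ that occur with probability $\pi$ and favor the better action by a net probability $\theta$. The moment condition permits

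$$\mathcal F(\varepsilon)=\bigl\{(\theta,\pi):\ \varepsilon\le\theta\le\pi\le1,\ \ (\varepsilon/\theta)\pi^{1/p}\le\sigma(\varepsilon)\bigr\}.$$

For $0<\varepsilon\le1$ this set is compact and contains $(1,1)$. Define

$$\mathsf J(\varepsilon,u)=\min_{(\theta,\pi)\in\mathcal F(\varepsilon)}\ \frac{\theta^2}{\pi}\,r\bigl(\pi(1+\theta\sqrt u)\bigr)\le1. \tag{4}$$

This will be the information in one shadow when $u$ production scores per action are available. The largest regret that can accumulate before a gap is resolved is described by

$$\Phi(k)=\sup\bigl\{t\varepsilon:\ 0<t\le T,\ 0<\varepsilon\le1,\ \ t\varepsilon^2\le k,\ \ (t\wedge B)\,\mathsf J(\varepsilon,t/k)\le k\bigr\}. \tag{5}$$

It is nondecreasing in $k$.

### 3.2 Score-Aware Learning

To compare two actions, we first use production scores to locate the crowded part of the score axis. This part is short, so its contribution to the mean difference can be estimated from unpaired scores.

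On the rest of the axis, independent scores rarely fall close together. There we use shadows, group them by the size of their difference, and give each group its own tag weights. Artificially mispaired production scores remove the remaining bias.

These comparisons drive a standard elimination scheme. Appendices B.3–B.4 specify the policy.

### 3.3 Minimax and Adaptive Guarantees

**Theorem 1.** *There are universal constants $c,C>0$ such that, for every channel, every $N,T,B$ and every class in Definition 1,*

$$c\,\Phi(cN)\ \le\ \mathfrak R\ \le\ C\,\Phi\bigl(CN\log^4(2NT)\bigr).$$

*The upper policy knows the channel and $(\gamma,p,v,\nu)$, and never uses more than $B$ shadows. The lower bound allows the same knowledge and an expected budget.*

For $p=2$ and $\gamma\ge1$, the minimum in (4) is attained at $\theta=\varepsilon$, $\pi=\sigma(\varepsilon)^2$. By (3), $\mathsf J(\varepsilon,u)+\varepsilon^2\asymp\varepsilon^2\mathsf H(\sigma(\varepsilon)^2)$ whenever $u\varepsilon^2\le1$. This is the earlier information scale. Outside that range, $\mathsf J$ can grow polynomially with $u$.

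Anonymous (2026) also attains its rates, up to logarithms, without knowing the class. That feature cannot be extended to the new classes.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $N=2$ and fix any channel. Suppose that a policy respects the budget and has regret at most $R$ on $\mathcal V_{1,2}(1,0)$. Put $g=16R/T$. If $g\le1/32$ and $Bg^2\mathsf H(g)\le c$, then the policy has regret at least $cT/R$ on some additive law.*

For a fixed tagless channel and $B=T^\beta$ with $0<\beta<1$, a guarantee $R=T^{1/2+o(1)}$ thus forces regret $T^{1/2-o(1)}$ on additive laws. With the class known, $T^{o(1)}$ is attainable on those laws, by the next corollary with small $\gamma$.

### 3.4 Consequences of the Characterization

Put

$$\omega=\frac{\gamma p}{2(p-1)}.$$

Suppose that $r(x)\asymp x^\alpha$ as $x\downarrow0$. A clean atom, $\mathbb P(Z=0)>0$, gives $\alpha=0$, and a tagless channel gives $\alpha=1$. By (3) and integration by parts, a tail $\mathbb P(Z\le z)\asymp z^\alpha$ gives each $\alpha\in(0,1)$.

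**Corollary 1.** *Fix such a channel, $N,v,p$, $\gamma\in(0,2]$ and $\nu=0$. If $B=T^{\beta+o(1)}$ with $\beta\in[0,1]$, then $\mathfrak R=T^{\rho+o(1)}$. For $\omega\le1$,*

$$\rho=\min\Bigl\{\frac12,\ \max\Bigl\{0,\ 1-\frac\beta\gamma,\ 1-\frac1\omega\max\Bigl(\frac{\beta}{1+\alpha},\frac{2\beta+\alpha}{2+4\alpha}\Bigr)\Bigr\}\Bigr\}. \tag{6}$$

*For $\omega\ge1$, $\rho=\min\{1/2,\,1-\beta/\chi\}$, where $\chi=\max\{\gamma,\ 2-(1-\alpha)(2-\gamma)p/2\}$.*

When $\alpha\le1-2/p$, both formulas equal their values at $\alpha=0$, which include perfect pairing. When $\alpha=1$, the last term of (6) corresponds to the gap that solves

$$\varepsilon^{2\omega}\;T^{1/3}B^{2/3}=1.$$

In this regime, additional production scores increase the value of each shadow. At full budget we can remove all logarithms for tagless channels.

**Theorem 3.** *Fix $N,v,p,\gamma$ and the channel. Let $\nu=0$ and $B=T$.*

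1. *If $\gamma\le1-1/p$ and $\mathbb EZ<1$, then $\mathfrak R=\Theta(1)$. This is attained by a policy that ignores the tags.*
2. *If $\gamma>1-1/p$ and the channel is tagless, then $\mathfrak R=\Theta\bigl(T^{\min\{1/2,\ 1-(p-1)/(p\gamma)\}}\bigr)$.*

## 4 Conclusion

The value of recorded provenance depends on how much the scores already reveal about pairing. For paired moment classes, (4) measures the two sources together, and Theorem 1 shows that no policy improves on the resulting rate. Our policies use a known channel. We leave open the unknown-channel problem and the exact logarithmic factors at general budgets.

## A Supplement to Section 1: Related work and theorem-level comparison

**Imperfect provenance.** The closest results are Theorems 1 and 5 of Anonymous (2026), which treat $p=2$ and $\gamma\ge1$. The model and $\mathsf H$ come from that paper. Our hard family adapts its mixture of shared and independent bits, and adds a common random offset whose spread depends on the horizon. Our proofs do not invoke its theorems.

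**Reliable and broken pairs.** Thune & Seldin (2018) and Saad et al. (2023) exploit small paired differences when pairing is reliable. DeGroot & Goel (1980) and arXiv:2612.23593 study inference when the correspondence between two lists is lost. Correcting an estimator with known linkage probabilities is standard in record linkage (Lahiri & Larsen, 2005).

**Borrowed techniques.** Elimination follows Even-Dar et al. (2006), and moment-based truncation follows Bubeck et al. (2013). Separating heavy from light regions is familiar from distribution testing (Batu et al., 2013). The balance between truncation bias and range-limited noise in Theorem 3 also governs locally private mean estimation (Duchi et al., 2018). Theorem 2 uses the kind of exploration tradeoff that prevents adaptation to smoothness in bandits (Locatelli & Carpentier, 2018; Hadiji, 2019).

## B Supplement to Section 3: Proofs

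Constants $c,C$ may change from line to line. They are universal except in B.5 and B.6.

### B.1 The hard family

For mass functions, let $\mathsf d(f,f')=\sum(f-f')^2/(f+f')$, with $0/0=0$. This $f$-divergence is jointly convex and satisfies data processing. The *affinity* $\sum\sqrt{ff'}$ is at least $1-\mathsf d(f,f')/2$.

Fix $(t,\varepsilon)$ feasible in (5) and a minimizer $(\theta,\pi)$ for $\mathsf J=\mathsf J(\varepsilon,t/k)$. Set

$$L=\lceil\theta\sqrt{t/k}\rceil,\qquad s=\pi-\theta,\qquad \lambda_0=\tfrac{1-\theta}2,\qquad\lambda_1=\tfrac{1+\theta}2.$$

Let the integer-valued offset $X$ have law $q\propto\varphi^2$, where $\varphi(x)=(L-|x-L|)_+$. Since $\sum\varphi^2\ge2L^3/3$,

$$\mathsf d\bigl(q,q(\cdot-1)\bigr)\le\frac{2\sum_x(\varphi(x)-\varphi(x-1))^2}{\sum\varphi^2}\le\frac6{L^2}. \tag{7}$$

Independently of $X$, draw uniform variables $\xi_1,\dots,\xi_N$ on $[0,1]$. They are mutually independent with probability $s$, and all equal otherwise. In environment $j\in\{0,\dots,N\}$, put

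$$V_a=\mathbf 1\{\xi_a\le\lambda_1\}\ \ (a\ne j),\qquad V_j=\mathbf 1\{\xi_j\le\lambda_0\},\qquad Y_a=\frac{\varepsilon}{4\theta}(X+V_a).$$

Environment $0$ has no exceptional action and serves only as a reference.

Since $X+V_a\le2L$, we have $0\le Y_a\le(\varepsilon/\theta+\varepsilon\sqrt{t/k})/2\le1$. In environment $j\ge1$, every other action has gap $\varepsilon/4$, and $\mathbb P(V_a\ne V_j)\le\theta+s=\pi$. By (2),

$$\|Y_a-Y_j\|_p\le\sigma(\varepsilon)/4\le\sigma(\varepsilon/4).$$

So environments $1,\dots,N$ lie in the class.

**Lemma 1.** *An observation not involving $j$ has the same law in environments $0$ and $j$. The affinity between the two environments is at least $1-6k/t$ for a single score of $j$. It is at least $1-6k/t-40\mathsf J$ for a tagged pair containing $j$.*

*Proof.* The first claim is immediate. Drop the common scale factor. The ordinary and exceptional marginals are

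$$f_0=\lambda_0q+\lambda_1q(\cdot-1),\qquad f_1=\lambda_1q+\lambda_0q(\cdot-1).$$

By (7), $\mathsf d(f_0,f_1)\le6\theta^2/L^2\le6k/t$, which proves the second claim.

Now consider $(V_a,V_j)$. Passing from environment $0$ to $j$ moves mass $e_i$ from cell $(i,1)$ to cell $(i,0)$, where

$$e_1=(1-s)\theta+s\lambda_1\theta\le\theta,\qquad e_0=s\lambda_0\theta.$$

Cell $(1,1)$ has mass at least $1/4$ in environment $0$. Cell $(1,0)$ has mass $\theta+s\lambda_0^2\ge\pi/4$ in environment $j$. Each cell in row $0$ has mass at least $s\lambda_0$ when summed over the two environments. Let $M_0,M_1$ be the two laws of $(X+V_a,X+V_j)$. Data processing gives

$$\mathsf d(M_0,M_1)\le8\theta^2/\pi+2s\lambda_0\theta^2\le9\theta^2/\pi.$$

Given the tag, the observed laws are $Q_i=UM_i+Z(f_0\otimes f_i)$. Convexity yields

$$\mathsf d(Q_0,Q_1)\le9U\theta^2/\pi+6k/t. \tag{8}$$

For a second bound, let $Z>0$ and use $Q_0+Q_1\ge ZF$, where $F=f_0\otimes(f_0+f_1)$. A cell equals $(x+i,x+i')$ for at most two triples with $q(x)>0$ and $i,i'\in\{0,1\}$. Such a triple contributes $\pm q(x)e_i$ to $M_0-M_1$, and $F\ge\lambda_iq(x)^2$ at its cell. Omitting triples with $e_i=0$,

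$$\sum\frac{(M_0-M_1)^2}{F}\le2\sum_{x,i,i'}\frac{e_i^2}{\lambda_i}\le2\cdot2L\cdot2\Bigl(2\theta^2+\frac{\theta^2}2\Bigr)=20L\theta^2.$$

Splitting $Q_0-Q_1$ into its two components gives

$$\mathsf d(Q_0,Q_1)\le40U^2L\theta^2/Z+12k/t. \tag{9}$$

For every $Z$, (8) and (9) therefore imply

$$\mathsf d(Q_0,Q_1)\le\frac{80\,\theta^2U^2}{U\pi+Z/L}+\frac{12k}t.$$

The first term has expectation $80(\theta^2/\pi)\,r(\pi L)\le80\mathsf J$. The tag law is common to both environments, so averaging the conditional affinities completes the proof. ∎

### B.2 The lower bound in Theorem 1

Deterministic losses with one coordinate $0$ and all others $1$ belong to every class. They force regret at least $1/2$ in the first round. Thus $\mathfrak R\ge1/2$, and we may assume $t\ge1$. Take $k=cN$ and consider the first $n=\lfloor t\rfloor$ rounds.

Modify the policy by suppressing any shadow that would raise its count above $32(t\wedge B)$. In each environment $j\ge1$, Markov's inequality shows that this changes the run with probability at most $1/32$.

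Charge an action $6k/t$ whenever it is observed, plus $40\mathsf J$ if it is observed in a pair. By (5), the total charge on every path is at most $2(6+40\cdot32)k=2572k$.

Let $\eta=2^{-11}$. For each $j$, stop the run just before an observation that would raise the charge of $j$ above $\eta$. The stopped transcripts in environments $0$ and $j$ have affinity at least $1-\eta$. To see this, induct backward on the claim that a remaining allowance $\eta'$ leaves affinity at least $1-\eta'$. The policy's choices have the same conditional law in both environments. By Lemma 1, an observation with charge $h\le\eta'$ leaves affinity at least $(1-h)(1-\eta'+h)\ge1-\eta'$. The total variation between the stopped transcripts is therefore at most $\sqrt{2\eta}=1/32$.

Let $E_j$ be the event that the run is not stopped for $j$ and serves $j$ at most $n/2$ times. On each path, at most one action is served more than $n/2$ times. For small $c$, at most $2572k/\eta\le N/4$ actions exceed their allowance. So at least $N/4$ of the events occur, and some $j$ has $\mathbb P_0(E_j)\ge1/4$.

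In environment $j$, the original policy therefore serves $j$ at most $n/2$ times with probability at least $1/4-2/32=3/16$. Its regret is at least

$$\frac3{16}\cdot\frac n2\cdot\frac\varepsilon4\ge\frac{3t\varepsilon}{256}.$$

Taking the supremum proves the lower bound. ∎

If a policy ignores all observations after an integer round $t$, we may count service over all $T$ rounds in $E_j$. The bound then becomes $cT\varepsilon$. For the example in Section 1.1, take $t=\lceil B\rceil$ and $\varepsilon$ a small multiple of $T^{-1/2}$. The choice $\theta=\pi=\varepsilon^{2/3}$ verifies (5), which proves the stated $\Omega(\sqrt T)$ bound. The production-only claim is Theorem 1 at $B=0$.

### B.3 Comparing two actions

**Lemma 2.** *Let $K\ge1$, $2^{-K}\le\varepsilon\le1$, $0<\delta\le1/2$ and $\Lambda=C_0K^2\log(2K/\delta)$, with $C_0$ a large universal constant. Suppose that*

$$\|Y_a-Y_b\|_p\le16\sigma(\varepsilon),\qquad 1\le u'\le u,\qquad u'\mathsf J(\varepsilon,u)\ge1.$$

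*Put $n=\lceil\Lambda u\rceil$ and $m=\lceil\Lambda u'\rceil$. Then $6n$ rounds, of which $m$ use a shadow, suffice to estimate $\mu_a-\mu_b$ within $\varepsilon$ with probability at least $1-\delta$. Only $a$ and $b$ are served.*

*Proof.* **Scales.** Write $D=Y_a-Y_b$. Set $\ell_{-1}=0$ and, for $i\ge0$,

$$\tau_i=2^i\sigma(\varepsilon),\quad \pi_i=2^{-ip},\quad \theta_i=\varepsilon/\tau_i,\quad \ell_i=2^{10}\tau_i,\quad L_i=1+\theta_i\sqrt u.$$

The conditions $\tau_i\le1$ and $\theta_i\le\pi_i$ hold on an initial segment $0\le i\le i_*$, with $0\le i_*\le K$. On it, $(\theta_i,\pi_i)\in\mathcal F(\varepsilon)$. Markov's inequality gives $\mathbb P(|D|>\ell_{i-1})\le\pi_i$, the case $i=0$ being trivial. Moreover,

$$\mathbb E\bigl[|D|\mathbf 1\{|D|>\ell_{i_*}\}\bigr]\le\varepsilon/2. \tag{10}$$

Indeed, the left side vanishes if $\tau_{i_*+1}>1$. Otherwise $\tau_{i_*+1}\pi_{i_*+1}<\varepsilon$, and the left side is at most

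$$\ell_{i_*}\bigl(16\sigma(\varepsilon)/\ell_{i_*}\bigr)^p=2^{9-5p}\tau_{i_*+1}\pi_{i_*+1}\le\varepsilon/2.$$

**The crowded set.** Let $\widehat P_b$ be the empirical law of $n$ production scores of $b$. Define

$$\mathcal D=\Bigl\{y\in[0,1]:\ \widehat P_b([y-2\ell_i,y+2\ell_i])>\frac1{\theta_i\sqrt u}\ \text{ for some }i\le i_*\Bigr\}.$$

The $i$th window mass integrates to at most $4\ell_i$ over $y$. Markov's inequality therefore bounds the length of $\mathcal D$ by $2^{12}(K+1)\varepsilon\sqrt u$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that an empirical distribution function has uniform error above $x$ with probability at most $2e^{-2nx^2}$. Hence, with probability at least $1-\delta/3$, the laws $\widehat P_b$ and $P_b$ differ by at most $u^{-1/2}$ on every interval. Condition on such a sample. All later samples are fresh.

Let $h(y)$ be the length of $\mathcal D\cap[0,y]$, and let $\bar h(y)=y-h(y)$. Both functions are 1-Lipschitz. Using $n$ scores of each action, Hoeffding's inequality gives an estimate of $\mathbb Eh(Y_a)-\mathbb Eh(Y_b)$ with error at most

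$$CK\varepsilon\sqrt{u\log(12/\delta)/n}\le\varepsilon/4,$$

except with probability $\delta/3$.

**The uncrowded part.** For $i\le i_*$, put

$$\psi_i(y,y')=(\bar h(y)-\bar h(y'))\,\mathbf 1\{\ell_{i-1}<|y-y'|\le\ell_i\}.$$

Then $|\psi_i|\le\ell_i$ and $P_{ab}(\psi_i\ne0)\le\pi_i$.

Fix $y$, and suppose that $\psi_i(y,y')\ne0$ for some $y'$. Then some $y_0\in[0,1]\setminus\mathcal D$ lies within $\ell_i$ of $y$. Every $y'$ with $\psi_i(y,y')\ne0$ lies within $2\ell_i$ of this $y_0$. Since $\theta_i\le1$, it follows that

$$(P_a\otimes P_b)(\psi_i\ne0)\le\min\Bigl\{1,\frac2{\theta_i\sqrt u}\Bigr\}\le\frac3{L_i}. \tag{11}$$

Collect $m$ tagged pairs. Accompany each pair $O$ with a pair $O'\sim P_a\otimes P_b$ formed from two production-only rounds. Define

$$w_i=\frac{U}{U\pi_i+Z/L_i},\qquad A_i=\mathbb E[w_iU]=\frac{r(\pi_iL_i)}{\pi_i},\qquad \Xi_i=\frac{w_i}{A_i}\bigl(\psi_i(O)-Z\psi_i(O')\bigr).$$

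By (4), $\theta_i^2A_i\ge\mathsf J(\varepsilon,u)\ge1/u'$. By (1), $\mathbb E\Xi_i=\mathbb E\psi_i(Y_a,Y_b)$. Using (11), $\ell_i=2^{10}\varepsilon/\theta_i$ and $w_i\le1/\pi_i\le1/\theta_i$, we get

$$\mathbb E\Xi_i^2\le\frac{2\ell_i^2}{A_i^2}\mathbb E\Bigl[w_i^2\Bigl(U\pi_i+\frac{6Z}{L_i}\Bigr)\Bigr]\le\frac{12\ell_i^2}{A_i}\le C\varepsilon^2u',\qquad |\Xi_i|\le\frac{2\ell_i}{\theta_iA_i}\le C\varepsilon u'.$$

By Bernstein's inequality, the average of the $m$ copies has error at most $C\varepsilon(\sqrt{x/\Lambda}+x/\Lambda)$, except with probability $2e^{-x}$. Take $x=\log(6(K+1)/\delta)$. With probability at least $1-\delta/3$, every scale has error at most $\varepsilon/(4(K+1))$.

Add these averages to the estimate for $h$. The omitted part of $\mathbb E[\bar h(Y_a)-\bar h(Y_b)]$ is bounded by (10). The total error is thus at most $\varepsilon/4+\varepsilon/4+\varepsilon/2$. The procedure uses $3n+3m\le6n$ rounds. ∎

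### B.4 The upper bound in Theorem 1

**Elimination step.** Suppose that the active set contains an optimum and an anchor $b$. Suppose also that each active $a$ has an estimate $\widehat d_a$ within $\varepsilon$ of $\mu_a-\mu_b$, with $\widehat d_b=0$. Keep the actions with $\widehat d_a\le\min_{a'}\widehat d_{a'}+2\varepsilon$. The optimum survives, and all survivors have gap at most $4\varepsilon$.

Along $\varepsilon=1/2,1/4,\dots$, each step therefore starts with gaps at most $8\varepsilon$. The triangle inequality through $a_*$ and (2) give $\|Y_a-Y_b\|_p\le16\sigma(\varepsilon)$ for all active pairs.

**Schedule.** Set $K=\lceil\log_2(2T)\rceil$, $\delta=1/(NKT)$, $k=2NK\Lambda$ and $\Phi=\Phi(k)$. Then $k\le CN\log^4(2NT)$. Also $\Phi\ge1$, because $t=\varepsilon=1$ is feasible.

At precision $\varepsilon$, put $t=2\Phi/\varepsilon$. If $t>T$, serve any active action until the end. Fewer than $K$ phases precede this point, and all have $\varepsilon\ge2^{-K}$.

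Otherwise put $u=t/k$ and $u'=(t\wedge B)/k$. Since $t\varepsilon>\Phi$, one of the last two constraints in (5) fails.

- If $u\varepsilon^2>1$, use sample means of $\lceil\Lambda u\rceil$ production scores per active action.
- Otherwise $u'\mathsf J(\varepsilon,u)>1$, so $u\ge u'>1$. Use Lemma 2 to compare each active action with an active anchor.

Then apply the elimination step. Given that earlier phases were accurate, each estimate fails with probability at most $\delta$, by Hoeffding's inequality or Lemma 2.

**Accounting.** A phase uses at most $2N\Lambda u'\le B/K$ shadows on every path, so the budget holds. It lasts at most $12N\Lambda u=6t/K$ rounds.

If no estimate fails, each phase, complete or interrupted, costs at most $8\varepsilon\cdot6t/K=96\Phi/K$. The final action has gap at most $8\varepsilon<16\Phi/T$. Failures have total probability at most $1/T$. The regret is therefore at most $112\Phi+1\le113\Phi$. ∎

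### B.5 Proof of Corollary 1

Let $\kappa=\varepsilon/\sigma(\varepsilon)\asymp\varepsilon^{\gamma/2}$. The objective in (4) is nondecreasing in $\theta$ and nonincreasing in $\pi$. Its minimum is therefore attained on the curve

$$\pi=(\theta/\kappa)^p,\qquad \theta_0:=\max\{\varepsilon,\kappa^{p/(p-1)}\}\le\theta\le\kappa.$$

Since $r(x)\asymp\min\{1,x\}^\alpha$, the objective is comparable to

$$\min\bigl\{\theta^2/\pi,\ \ \theta^2\pi^{\alpha-1}(1+\theta\sqrt u)^\alpha\bigr\}.$$

Along the curve, the first term has minimum $\kappa^2$. The second is minimized at $\theta_0$ if $p(1-\alpha)\le2$, and is always at least $\kappa^2$ otherwise. In either case it suffices to evaluate it at $\theta_0$. Since $\kappa^{p/(p-1)}\asymp\varepsilon^\omega$,

$$\mathsf J(\varepsilon,u)\asymp\begin{cases}\min\{\varepsilon^\gamma,\ \varepsilon^{\omega(1+\alpha)}(1+\varepsilon^\omega\sqrt u)^\alpha\},&\omega\le1,\\ \varepsilon^\chi,&\omega\ge1,\ u\varepsilon^2\le1.\end{cases} \tag{12}$$

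Values $t<1$ contribute at most $1$ to $\Phi$. Otherwise write $t=T^y$, $\varepsilon=T^{-x}$ and $b=\min\{y,\beta\}$. Both values of $k$ in Theorem 1 are $T^{o(1)}$. Up to a uniform $o(1)$, the constraints in (5) read $x\ge x(y)$, where for $\omega\le1$

$$x(y)=\max\Bigl\{\frac y2,\ \min\Bigl\{\frac b\gamma,\ \frac1\omega\max\Bigl(\frac b{1+\alpha},\frac{2b+\alpha y}{2+4\alpha}\Bigr)\Bigr\}\Bigr\},$$

and $x(y)=\max\{y/2,\,b/\chi\}$ for $\omega\ge1$.

In both cases $x(0)=0$ and $x(y)/y$ is nonincreasing. Hence $\max_{0\le y\le1}(y-x(y))=\max\{0,1-x(1)\}$. This is the stated $\rho$, since $\omega\ge1$ implies $\chi\ge\gamma\ge1$. ∎

### B.6 Proof of Theorem 3

**Lower bounds.** We already have $\mathfrak R\ge1/2$. For part 2, take $t=T$ and $\varepsilon=c\min\{T^{-1/2},T^{-1/(2\omega)}\}$. By (12) with $\alpha=1$, this pair is feasible in the lower bound of Theorem 1 when $c$ is small.

**Reduction.** For $\omega\ge1$, use MOSS, whose production-only regret is $O(\sqrt{NT})$ for losses in $[0,1]$ (Audibert & Bubeck, 2009). The classes grow with $\gamma$, and $\gamma=1-1/p$ means $\omega=1/2$. It remains to prove the bound $O(T^{1-1/(2\omega)})$ for $1/2\le\omega\le1$ and $z=\mathbb EZ<1$.

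**Policy.** In epoch $i\ge1$, serve an anchor $b$ and shadow every other action $2\cdot2^i$ times. Group each action's calls in twos, with scores $(y_a,y_b)$ and $(y_a',y_b')$. At precision $\varepsilon$, let $\widehat d_a$ be the average over groups of

$$\frac{\psi(y_a-y_b)-z\,\psi(y_a-y_b')}{1-z},\qquad \psi(x)=x\,\mathbf 1\{|x|\le C_1\varepsilon^{1-\omega}\}.$$

Its mean is $\mathbb E\psi(Y_a-Y_b)$. If both gaps are at most $8\varepsilon$, its bias is at most

$$\frac{(16\sqrt v\,\varepsilon^{1-\gamma/2})^p}{(C_1\varepsilon^{1-\omega})^{p-1}}\le\frac\varepsilon2$$

for large $C_1$. By Hoeffding's inequality, its error then exceeds $\varepsilon$ with probability at most $2\exp(-c2^i\varepsilon^{2\omega})$.

At the end of the epoch, start from all $N$ actions. Run the elimination step on these data for $\varepsilon=2^{-1},\dots,2^{-K}$, with $K$ as in B.4. As soon as $b$ is eliminated, stop and make the active action with the smallest estimate the next anchor. If $b$ is never eliminated, keep it.

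**Analysis.** Fix $\Delta\in[4/T,1]$. Call an epoch *good* if, at every precision $\varepsilon\ge\Delta/8$, all estimates for pairs with both gaps at most $8\varepsilon$ are accurate within $\varepsilon$. Summing over actions and dyadic precisions, an epoch fails to be good with probability at most $C\exp(-c2^i\Delta^{2\omega})$.

Let $\varepsilon_\Delta$ be the dyadic number in $[\Delta/8,\Delta/4)$. It is at least $2^{-K}$. A good epoch has two possible outcomes.

- The anchor is eliminated at a precision $\varepsilon\ge\varepsilon_\Delta$. Its replacement has estimate below $-2\varepsilon$, and so is strictly better.
- The anchor survives precision $\varepsilon_\Delta$. All survivors, including the next anchor, have gap at most $4\varepsilon_\Delta<\Delta$.

Thus $N$ consecutive good epochs leave an anchor with gap below $\Delta$. An action with $\Delta_a\ge4/T$ is therefore the anchor in epoch $i$ with probability at most $C\exp(-c2^i\Delta_a^{2\omega})$. Summing over epochs, it is served at most $C\Delta_a^{-2\omega}$ times in expectation. The regret is at most

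$$4+\sum_{a:\Delta_a>0}\Delta_a\min\{T,\ C\Delta_a^{-2\omega}\}\le CT^{1-1/(2\omega)}.\qquad∎$$

### B.7 Proof of Theorem 2

Let $V\sim\mathrm{Bernoulli}(1/2)$ and $W\sim\mathrm{Bernoulli}(8g)$ be independent. Consider

$$P:\ \bigl(V/2,\ V/2+g\bigr),\qquad P':\ \bigl(V/2,\ V(1-W)/2+g\bigr).$$

The law $P$ is additive, and action 1 is better by $g$. Under $P'$, action 2 is better by $g$. The paired second moments are $g^2$ and $g-3g^2$, so both laws lie in $\mathcal V_{1,2}(1,0)$.

A single score of action 1 has the same law in both. A single score of action 2 has relative entropy at most $Cg^2$.

For a tagged pair, index the cells by the two underlying bits. Under $P'$, the diagonal cells have mass at least $3/16$, and cell $(1,0)$ has mass at least $(g+Z)/4$. Each of these three masses differs between the laws by at most $4g$. Cell $(0,1)$ has mass at least $3Z/16$ and differs by $2gZ$. Bounding relative entropy by chi-square and averaging over tags gives $Cg^2\mathsf H(g)$ per pair.

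Let $n_2$ count the rounds that serve action 2. By the chain rule, the relative entropy of the transcript under $P$ with respect to $P'$ is at most

$$Cg^2\,\mathbb E_Pn_2+CBg^2\mathsf H(g).$$

The regret guarantee and Markov's inequality give $P(n_2>T/2)\le1/8$ and $P'(n_2\le T/2)\le1/8$. Pinsker's inequality then makes the relative entropy at least $9/8$.

If the constant in the hypothesis is small enough, it follows that $\mathbb E_Pn_2\ge c/g^2$. The regret under $P$ is at least $c/g=cT/(16R)$. ∎
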